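# One Lyapunov Functional for the ISS of the 1-D Wave PDE with Viscous, Thermal and Kelvin-Voigt Damping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Krstic established exponential Input-to-State Stability (ISS) for classical solutions of three models of a string that is pinned at one end and carries a passive damper at the other. The models successively add viscous, thermal and Kelvin-Voigt damping. All three admit a distributed disturbance, and the first two also admit a boundary disturbance. We prove the three theorems, with unchanged hypotheses and norms, by one short calculation with explicit constants. The calculation uses the classical multiplier functional of the wave equation with the velocity $u_t$ replaced by $u_t-\sigma u_{xx}$, where $\sigma$ is the Kelvin-Voigt coefficient. With the other parameters fixed, the resulting decay rate stays bounded away from zero as $\sigma\to0^+$.

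## 1. Introduction

An ideal string that is pinned at one end is exponentially stabilized by a passive damper at the other end. A physical string is also affected by

1) friction with the medium around it (viscous damping),

2) conversion of mechanical energy into heat (thermal damping),

3) friction within the material (Kelvin-Voigt damping).

Karafyllis and Krstic [7] showed that these effects, whatever their size, leave the closed loop exponentially Input-to-State Stable (ISS) in the sense of Sontag [12]. Disturbed Kelvin-Voigt strings with other boundary conditions had been studied in [6,9]. More recently, ISS estimates in $L^q$ norms were obtained in [14] for a string with a matched damper and no in-domain damping.

The only proof of all three theorems of [7] that we know is the original one, which treats each model separately. It combines an energy with exponentially weighted integrals of the squares of $u_t\pm cu_x$. In the Kelvin-Voigt case, the derivative of these integrals contains the third-order term $u_{xxt}$. Removing that term by parts creates a boundary term, which requires a correction of the functional, and an interior term, which is absorbed by a third functional $\frac12\|u_t-\sigma u_{xx}\|^2$. The pieces are then balanced by two weights, one of which must satisfy six inequalities.

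Here the third-order term is removed before the multiplier is applied. We take the classical functional

$$\frac12\int_0^1\left(u_t^2+2cx\,u_tu_x+c^2u_x^2\right)dx$$

and replace $u_t$ in it by $u_t-\sigma u_{xx}$. The derivative of the result contains no third-order term, and its unfavorable terms are controlled by the dissipation of the energy. Adding a multiple of the energy therefore proves all three theorems at once. No exponential weights, boundary correction of the multiplier functional, or third functional are needed.

The ingredients are known. The multiplier $xu_x$ goes back to Rellich and to Morawetz [11]. It was used for boundary stabilization in [2,8], and [3] gives a recent account of its role in Lyapunov functionals. Multiplier methods were applied to thermoelastic and thermoviscoelastic systems with boundary feedback in [10,5]. For $\sigma=0$, our argument is this classical method with inputs included. The energy and the combination $u_t-\sigma u_{xx}$ are taken from [7], and the latter is a linear analogue of the effective velocity in the Bresch-Desjardins entropy [1]. Our contribution is the insertion of this combination into the multiplier functional, and the single proof that results. Decay that is uniform under vanishing viscosity was proved for abstract systems, by frequency decompositions, in [4,13].

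Section 2 describes the models and Section 3 states the theorems. Section 4 contains the proof, which relies on none of the cited results. Section 5 closes the paper.

**Notation.**

* $\Re_+=[0,+\infty)$. The norm and inner product of $L^2(0,1)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $H^k(0,1)$ is the usual Sobolev space.
* $u[t]$ is the profile $x\mapsto u(t,x)$. Subscripts denote partial derivatives, and a dot denotes $d/dt$.
* The time argument is often omitted, so that $u_t(1)$ means $u_t(t,1)$.
* When $\sigma=0$, every term with a factor $\sigma$ is understood to be absent.

## 2. The Three Models

The displacement $u$ and the temperature deviation $\theta$ satisfy, for $t>0$ and $x\in(0,1)$,

$$u_{tt}=c^2u_{xx}+\sigma u_{xxt}-\mu u_t-b\theta_x+f, \tag{2.1}$$

$$\theta_t=k\theta_{xx}-\lambda u_{xt}, \tag{2.2}$$

$$u(t,0)=\theta(t,0)=\theta(t,1)=0, \tag{2.3}$$

$$u_x(t,1)=-au_t(t,1)+d(t). \tag{2.4}$$

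The constants $a,c,b,k,\lambda>0$ and $\mu,\sigma\ge0$ are arbitrary. The inputs are always assumed to satisfy

$$f\in C^0(\Re_+;L^2(0,1))\cap C^0((0,+\infty)\times(0,1)),\qquad d\in C^0(\Re_+).$$

We keep the labels and the solution classes of [7], where Model (A) is Model (B) with $\mu=0$ and no inputs.

**Model (B).** Here $\sigma=0$, $\theta\equiv0$, and (2.2) is dropped. The constants $b,k,\lambda$ play no role and are set equal to $1$. Solutions are of class

$$u\in C^1(\Re_+\times[0,1])\cap C^2((0,+\infty)\times(0,1)). \tag{2.5}$$

**Model (C).** Here $\sigma=0$. Solutions satisfy (2.5) and

$$\theta\in C^0(\Re_+\times[0,1])\cap C^1((0,+\infty);L^2(0,1)),\qquad \theta[t]\in H^2(0,1)\text{ for }t>0. \tag{2.6}$$

**Model (D).** Here $\sigma>0$ and $d\equiv0$. Solutions satisfy (2.6) and

$$u\in C^2(\Re_+\times[0,1]),\qquad u_{xx}\in C^1((0,+\infty);L^2(0,1)),\qquad u_t[t]\in H^2(0,1)\text{ for }t>0. \tag{2.7}$$

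## 3. Main Results

The following are Theorems 1, 2 and 3 of [7]. The constants depend only on the parameters of the model.

**Theorem 1 (Viscous Damping):** *Let $a,c>0$ and $\mu\ge0$. There are $\omega,G,\gamma_1,\gamma_2>0$ such that, for all inputs and all solutions of Model (B), the quantity $Y=(\|u_t\|^2+\|u_x\|^2)^{1/2}$ obeys*

$$Y(t)\le Ge^{-\omega t}Y(0)+\gamma_1\sup_{0\le s\le t}\|f[s]\|+\gamma_2\sup_{0\le s\le t}|d(s)|,\qquad t\ge0. \tag{3.1}$$

**Theorem 2 (Viscous and Thermal Damping):** *Let $a,c,b,k,\lambda>0$ and $\mu\ge0$. There are $\omega,G,\gamma_1,\gamma_2>0$ such that, for all inputs and all solutions of Model (C), estimate (3.1) holds with $Y=(\|u_t\|^2+\|u_x\|^2+\|\theta\|^2)^{1/2}$.*

**Theorem 3 (Viscous, Thermal and Kelvin-Voigt Damping):** *Let $a,c,b,k,\lambda,\sigma>0$ and $\mu\ge0$. There are $\omega,G,\gamma>0$ such that, for all inputs $f$ and all solutions of Model (D), the quantity*

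$$Y=\left(\|u_t\|^2+\|u_x\|^2+\|u_{xx}\|^2+u_t^2(1)+\|\theta\|^2\right)^{1/2}$$

*obeys*

$$Y(t)\le Ge^{-\omega t}Y(0)+\gamma\sup_{0\le s\le t}\|f[s]\|,\qquad t\ge0. \tag{3.2}$$

**Remarks: (i)** As in [7], these are estimates for given solutions. Existence of solutions is not discussed.

**(ii)** All three theorems follow from estimate (4.13) below, whose constants are positive continuous functions of $\sigma\in[0,+\infty)$. In particular, the rate $\omega$ has a positive limit as $\sigma\to0^+$, whereas the rate obtained in [7] tends to zero. This uniformity is not claimed for $G$ and $\gamma$ in (3.2), because the norm in (4.13) depends on $\sigma$.

## 4. Proofs of Main Results

**Proof of Theorems 1, 2 and 3:** Fix a solution of one of the models and put

$$p:=u_t-\sigma u_{xx},\qquad q:=p+cxu_x,\qquad g:=f-\mu u_t-b\theta_x .$$

Equation (2.1) then reads

$$p_t=c^2u_{xx}+g. \tag{4.1}$$

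*Step 1: The functional.* Define

$$E:=\frac12\left(\|u_t\|^2+c^2\|u_x\|^2+\frac b\lambda\|\theta\|^2+a\sigma u_t^2(1)\right),\qquad N:=\left(2E+\sigma^2\|u_{xx}\|^2\right)^{1/2},$$

$$H:=\frac12\int_0^1\left(p^2+2cx\,pu_x+c^2u_x^2\right)dx=\frac12\|q\|^2+\frac{c^2}2\int_0^1(1-x^2)u_x^2\,dx .$$

In each model, $N^2$ is a combination, with positive coefficients, of exactly the squares that form $Y^2$. It therefore suffices to prove the estimates for $N$.

We use $V:=H+ME$, with $M\ge1$ chosen in Step 3. The relation $q=u_t+cxu_x-\sigma u_{xx}$ gives both $\|q\|^2\le3N^2$ and $\sigma^2\|u_{xx}\|^2\le6(E+H)$. Hence $0\le H\le2N^2$ and

$$\frac18N^2\le V\le\frac{M+4}2N^2. \tag{4.2}$$

*Step 2: Two identities.* Taking the inner product of (2.2) with $b\theta/\lambda$ and integrating by parts gives

$$\frac b{2\lambda}\frac d{dt}\|\theta\|^2=-\frac{bk}\lambda\|\theta_x\|^2+b\langle\theta_x,u_t\rangle. \tag{4.3}$$

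The integration is legitimate because (2.2) and (2.6) imply $u_{xt}[t]\in L^2(0,1)$. In Model (B), identity (4.3) holds trivially. Next, (2.1), (4.1) and the product rule give

$$\frac12\left(u_t^2+c^2u_x^2\right)_t=\left(c^2u_tu_x+\sigma u_tu_{xt}\right)_x-\sigma u_{xt}^2+u_tg, \tag{4.4}$$

$$\begin{aligned}
\frac12\left(p^2+2cx\,pu_x+c^2u_x^2\right)_t&=q\,(c^2u_{xx}+g)+(cxp+c^2u_x)\,u_{xt}\\
&=\left(c^2u_tu_x+\frac{cx}2\left(u_t^2+c^2u_x^2\right)\right)_x-\frac c2\left(u_t^2+c^2u_x^2\right)\\
&\quad-\sigma c^2u_{xx}^2-\sigma cx\,u_{xt}u_{xx}+qg .
\end{aligned}\tag{4.5}$$

We integrate (4.4) and (4.5) over $(0,1)$. In Model (D), (2.7) allows this directly. When $\sigma=0$, second derivatives need not be integrable up to the boundary, so we integrate over $[t_1,t_2]\times[\delta,1-\delta]$ with $t_1>0$ and let $\delta\to0^+$. The integrated identities involve only $u_t$, $u_x$ and $g$. The first two are continuous up to the boundary, and $\|g\|$ is bounded on $[t_1,t_2]$, since (4.3) has a continuous left side and thus bounds $\|\theta_x\|$. So in every model $E$ and $H$ are locally absolutely continuous on $(0,+\infty)$, and the formulas below hold for almost every $t$.

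The boundary terms at $x=0$ vanish because $u_t(0)=0$. At $x=1$, squaring $u_x(1)+au_t(1)=d$ gives

$$2a\,u_t(1)u_x(1)=d^2-u_x^2(1)-a^2u_t^2(1).$$

In Model (D), differentiating (2.4) also gives $u_{xt}(1)=-au_{tt}(1)$. Adding (4.3) to the integral of (4.4) cancels the thermal coupling and leaves

$$\dot E=-D+\langle u_t,f\rangle+\frac{c^2}{2a}d^2, \tag{4.6}$$

where

$$D:=\frac{c^2}{2a}\left(u_x^2(1)+a^2u_t^2(1)\right)+\mu\|u_t\|^2+\sigma\|u_{xt}\|^2+\frac{bk}\lambda\|\theta_x\|^2 .$$

The integral of (4.5) is

$$\dot H=-\frac c2\left(\|u_t\|^2+c^2\|u_x\|^2\right)-\sigma c^2\|u_{xx}\|^2+\frac c2\left(u_t(1)+cu_x(1)\right)^2-\sigma c\langle xu_{xt},u_{xx}\rangle+\langle q,g\rangle. \tag{4.7}$$

*Step 3: The estimate.* Let $\kappa:=\dfrac{c^2}{4(c+\sigma)}$. By the Cauchy-Schwarz and Young inequalities and $\|q\|\le2N$, the last three terms of (4.7) satisfy

$$\frac c2\left(u_t(1)+cu_x(1)\right)^2\le\left(ac+\frac1{ac}\right)D, \tag{4.8}$$

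$$-\sigma c\langle xu_{xt},u_{xx}\rangle\le\frac{\sigma c^2}2\|u_{xx}\|^2+\frac12D, \tag{4.9}$$

$$\langle q,g\rangle\le\kappa N^2+\frac1\kappa\|g\|^2,\qquad\|g\|^2\le\left(1+\mu+\frac{b\lambda}k\right)\left(D+\|f\|^2\right). \tag{4.10}$$

Since $2\kappa\le c/2$, $2\kappa\sigma\le c^2/2$ and $\|\theta\|\le\|\theta_x\|$, we also have

$$2\kappa N^2\le\frac c2\left(\|u_t\|^2+c^2\|u_x\|^2\right)+\frac{\sigma c^2}2\|u_{xx}\|^2+\left(1+\frac c{2k}\right)D. \tag{4.11}$$

Inserting (4.8)–(4.11) into (4.7) yields

$$\dot H\le-\kappa N^2+M\left(D+\|f\|^2\right),\qquad M:=\frac32+ac+\frac1{ac}+\frac c{2k}+\frac1\kappa\left(1+\mu+\frac{b\lambda}k\right). \tag{4.12}$$

Adding $M$ times (4.6) cancels $D$. With $M\langle u_t,f\rangle\le\frac\kappa2N^2+\frac{M^2}{2\kappa}\|f\|^2$ and (4.2), we get

$$\dot V\le-\frac\kappa2N^2+K\left(\|f\|^2+d^2\right)\le-2\omega V+K\left(\|f\|^2+d^2\right),$$

where $K:=M+\dfrac{M^2}{2\kappa}+\dfrac{Mc^2}{2a}$ and $\omega:=\dfrac\kappa{2(M+4)}$.

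By (2.5)–(2.7), $V$ is continuous at $t=0$. Integrating the last inequality and using (4.2) once more, we obtain for all $t\ge0$

$$N(t)\le2\sqrt{M+4}\;e^{-\omega t}N(0)+2\sqrt{\frac K\omega}\left(\sup_{0\le s\le t}\|f[s]\|+\sup_{0\le s\le t}|d(s)|\right). \tag{4.13}$$

Since $N$ is equivalent to $Y$, and $d\equiv0$ in Model (D), all three theorems follow. ◁

**Remark (large $\sigma$; not needed above):** The behavior of the gain $\gamma$ in (3.2) as $\sigma\to+\infty$ is left open in [7]. Its order can be found from (4.1), (4.6) and the bound on $\|g\|$ in (4.10), which prove Theorem 3 even without the multiplier $xu_x$.

Consider Model (D) with $\sigma\ge\sigma_0>0$. Let $C_1,\dots,C_4$ denote positive constants that depend only on $\sigma_0,a,c,b,k,\lambda,\mu$. Since $u_t(0)=0$, both $\sigma\|u_t\|^2$ and $\sigma u_t^2(1)$ are at most $D$. For $z:=p/\sigma$, equation (4.1) becomes $\sigma z_t=-c^2z+c^2u_t/\sigma+g$. Young's inequality, applied to this equation and to (4.6), gives

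$$\sigma\frac d{dt}\|z\|^2\le-c^2\|z\|^2+C_1\left(D+\|f\|^2\right),\qquad\sigma\dot E\le-\frac{\sigma_0}2D+\frac12\|f\|^2 .$$

Thus $U:=\|z\|^2+2(C_1+1)E/\sigma_0$ satisfies $\sigma\dot U\le-(c^2\|z\|^2+D)+C_2\|f\|^2$. The bounds

$$\|u_{xx}\|\le\|z\|+\|u_t\|/\sigma_0,\qquad\|u_x\|\le|u_x(1)|+\|u_{xx}\|$$

give $U\le C_3(c^2\|z\|^2+D)$ and $Y^2\le C_4U$. Consequently

$$Y^2(t)\le C_4e^{-t/(C_3\sigma)}U(0)+C_2C_3C_4\sup_{0\le s\le t}\|f[s]\|^2 .$$

As $U(0)$ is at most a $\sigma$-dependent multiple of $Y^2(0)$, estimate (3.2) holds with one gain $\gamma$ for all $\sigma\ge\sigma_0$, while $G$ and $\omega$ depend on $\sigma$. The gain cannot tend to zero: the stationary solution $u=\sin(\pi x/2)$, $\theta=0$, with input $f=-c^2u_{xx}$, forces $\gamma\ge c^{-2}$.

## 5. Concluding Remarks

The three ISS theorems of [7] follow from two identities: the energy balance (4.6), and the multiplier identity (4.7) written for $u_t-\sigma u_{xx}$. Viscous and thermal effects enter the second identity only through $g$, whose square is bounded in terms of the input and the dissipation in the first. This is why they need neither separate proofs nor smallness conditions.

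The constants in (4.13) have not been optimized. Boundary disturbances in the presence of Kelvin-Voigt damping, and delays in the damper, lie outside both the theorems of [7] and the present proof.
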